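**TECHNICAL NOTE**

Claude

*Autonomous unpublished manuscript*

# Limits of the Curved Second-Order Test for Nonpolyhedral Norms

**Abstract.** Ben-Tal and Zowe certify strict local minimizers of sums of finite maxima by means of a curved second directional derivative. We construct examples showing how far this test extends to functions containing a norm $N$, and we prove matching sufficient conditions. With $C^2$-data, the test is valid for all functions $f_0+N(F)$ if and only if $N$ is polyhedral. With smooth data and the $l_p$-norm on $\mathbb R^m$, where $m\ge2$ and $1\le p<\infty$, there are three thresholds. The test is valid for $f_0+N(F)$ exactly when $p<3$, for sums of such functions and max-functions exactly when $p\le2$, and for finite maxima of such functions exactly when $p=1$.

**Key Words.** Second-order directional derivatives, sufficient optimality conditions, exact penalty functions, polyhedral norms, nonsmooth optimization.

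## 1. Curved Derivatives and Functions Containing a Norm

Let $X$ be a finite-dimensional Euclidean space. Euclidean norms are written $|\cdot|$. For $f:X\to\mathbb R$, consider

$$f'(\bar x;h):=\lim_{\lambda\to0^+}\lambda^{-1}[f(\bar x+\lambda h)-f(\bar x)],\tag{1}$$

$$f''(\bar x;h,z):=\lim_{\lambda\to0^+}\lambda^{-2}[f(\bar x+\lambda h+\lambda^2z)-f(\bar x)-\lambda f'(\bar x;h)].\tag{2}$$

We say that $\bar x$ *passes the test* if these limits exist and are finite for all $h$ and $z$, and

$$f'(\bar x;h)\ge0,\quad\text{for all }h,\tag{3a}$$

$$f''(\bar x;h,z)>0,\quad\text{for all }z\text{ and all }h\ne0\text{ with }f'(\bar x;h)=0.\tag{3b}$$

Ben-Tal and Zowe (Ref. 1, Theorem 3.3; the proof is in Ref. 2) showed that such a point is a strict local minimizer when the function has the form

$$f_*(x)=\sum_{i\in I}q_i\Big(\max_{j\in J_i}f_{ij}(x)\Big),\tag{4}$$

with finite index sets, $f_{ij}\in C^2$, and nondecreasing $q_i\in C^2$. Their counterexample outside this class (Ref. 1, Example 3.2) is not Lipschitz continuous. It leaves open how close to (4) the test begins to fail.

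The class (4) contains the exact penalty functions built from the $l_1$-norm and the $l_\infty$-norm. We admit an arbitrary norm $N$ on $\mathbb R^m$, in three ways:

$$f(x)=f_0(x)+N(F(x)),\tag{5}$$

$$f(x)=f_*(x)+\sum_{k\in K}N(F_k(x)),\tag{6}$$

$$f(x)=\max_{k\in K}\,[f_k(x)+N(F_k(x))].\tag{7}$$

Here, $K$ is finite. The *data* are $q_i,f_{ij},f_0,f_k,F,F_k$. For $0<\alpha\le1$, they are of class $C^{2,\alpha}$ if their second derivatives are locally Hölder continuous with exponent $\alpha$. We put $C^{2,0}:=C^2$.

The test is *valid* for a class if, for every $X$ and every function in the class, each point passing the test is a strict local minimizer. It is *valid at zeros* if this holds at the points where $F$, respectively all $F_k$, vanish. For a penalty function, these are the feasible points.

One formula will supply the derivatives that we need. Let $g$ be finite and sublinear, and let $\Phi(x)=Ax+B(x)+o(|x|^2)$, with $A$ linear and $B$ homogeneous quadratic. Since $g$ is Lipschitz continuous and positively homogeneous, $f=g\circ\Phi$ satisfies

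$$f'(0;h)=g(Ah),\qquad f''(0;h,z)=g'(Ah;Az+B(h)).\tag{8}$$

Second-order sufficient conditions for norms and other convex outer functions are given by Fletcher and Watson (Ref. 3) and Burke (Ref. 4). Conditions characterizing quadratic growth, under regularity assumptions, appear in Bonnans, Cominetti, and Shapiro (Ref. 5), Rockafellar and Wets (Ref. 6, Chapter 13), and Mohammadi and Sarabi (Ref. 7). All these conditions imply quadratic growth, and hence they force $\inf_z f''(\bar x;h,z)>0$ in (3b). For (4), this is no stronger than (3b), because a polyhedral convex function that is bounded below attains its infimum.

For other norms, the two requirements differ. Take $1<p<\infty$ and

$$f(a,y)=(|y|^p+|a|^{2p})^{1/p}-y+y^2-2a^3.\tag{9}$$

The origin passes the test (Lemma 3.1), but the infimum over $z$ is zero for $h=(1,0)$. For $p<3$, the origin is a strict local minimizer (Theorem 4.3). For $p\ge3$, it is not a local minimizer, since $f(a,a^{3/2})\le-\frac23a^3$ for $a>0$.

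Section 2 gives sufficient conditions for (5) and (6), and Section 3 gives counterexamples. In Section 4, we combine them into characterizations of the admissible norms. For the $l_p$-norm, with $m\ge2$ and $1\le p<\infty$, the test is valid exactly in the following cases.

| Type | $C^2$-data | $C^{2,1}$, smooth, or polynomial data |
|---|---|---|
| (5) | $p=1$ | $p<3$ |
| (6) | $p=1$ | $p\le2$ |
| (7) | $p=1$ | $p=1$ |

To our knowledge, these characterizations are new. Two ingredients of the examples are classical. The connection between nonpolyhedrality and nonclosed projections, which underlies the unattained infima, goes back to Mirkil (Ref. 8) and Klee (Ref. 9). Chains of repeated squarings are a standard source of poor error bounds; see, e.g., Sturm (Ref. 10).

## 2. Sufficient Conditions

For $v$ in the dual unit ball of $N$, put

$$D_v(y):=N(y)-v\cdot y.$$

This function is nonnegative and sublinear. We call $N$ *round* if it is differentiable away from the origin and its unit sphere contains no segment. In that case, the dual unit sphere contains no segment either. Each of its points is $v=\nabla N(u)$ for exactly one $u$ with $N(u)=1$, and $D_v$ vanishes precisely on the ray $\mathbb R_+u$.

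For a round norm, $N(u)=1$, and $r>1$, let

$$\theta_r(u):=\liminf_{y\to u,\ y\ne u,\ N(y)=1}\ \frac{D_v(y)}{|y-u|^r},\qquad v=\nabla N(u).\tag{10}$$

We say that $N$ is *flat of order $r$* at $u$ if $\theta_r(u)<\infty$. We call $N$ *quadratically convex* if $\theta_2(u)>0$ for every such $u$.

For a quadratically convex norm, compactness gives $D_v(y)\ge c|y-u|^2$ on the whole unit sphere, with $c=c(u)>0$. By homogeneity,

$$\operatorname{dist}(y,\mathbb R_+u)^2\le C(u)\,|y|\,D_v(y),\quad\text{for all }y.\tag{11}$$

In the proofs, $c$ and $C$ are positive constants that may change from line to line.

**Theorem 2.1.** Let $0<\alpha\le1$ and $r=(2+\alpha)/(2-\alpha)$. Suppose that $N$ is round and nowhere flat of order $r$. Let $f$ be of type (5), with $C^{2,\alpha}$-data and $F(\bar x)=0$. If $\bar x$ passes the test, then

$$[f(x)-f(\bar x)]/|x-\bar x|^{2+\alpha}\to+\infty,\quad\text{as }x\to\bar x.$$

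In particular, $\bar x$ is a strict local minimizer.

**Proof.** Take $\bar x=0$ and $f(0)=0$. If the assertion is false, there are a constant $M$ and a sequence of points $x\to0$, whose index we suppress, with

$$t:=|x|>0,\qquad x/t\to h,\qquad f(x)\le Mt^{2+\alpha}.\tag{12}$$

Write $F(x)=Ax+B(x)+O(t^{2+\alpha})$. By (3a) and separation, there is $v$ in the dual unit ball such that $L:=f_0+v\cdot F$ has zero gradient at the origin. Thus, for a quadratic form $Q$,

$$f=L+D_v(F),\qquad L(x)=Q(x)+O(t^{2+\alpha}).$$

Formula (8) gives

$$f'(0;\xi)=D_v(A\xi),\qquad f''(0;\xi,z)=Q(\xi)+D_v'(A\xi;Az+B(\xi)).\tag{13}$$

From (12), we get $D_v(F(x))=O(t^2)$. Hence, $D_v(Ax)=O(t^2)$ and $D_v(Ah)=0$.

Suppose first that $D_v$ is positive at all nonzero points of the range of $A$. Then $Ax=O(t^2)$ and $Ah=0$. Along a subsequence, $Ax/t^2$ tends to some $Az$, and

$$f(x)/t^2\to Q(h)+D_v(Az+B(h))=f''(0;h,z)>0.$$

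This contradicts (12).

The range of $A$ therefore contains a vector $u$ with $N(u)=1$ and $D_v(u)=0$. Then $v=\nabla N(u)$. Let

$$W:=\{\xi\mid A\xi\in\mathbb Ru\}.$$

The gradient of $D_v$ vanishes at positive multiples of $u$. So (3b) and (13) give $Q(\xi)>0$ whenever $A\xi$ is such a multiple. Since $Q$ is even, it is positive on the dense subset $W\setminus\ker A$ of $W$. Thus, $Q$ is positive semidefinite on $W$, with null space contained in $\ker A$. Consequently,

$$Q(\xi)\ge c|A\xi|^2,\quad\text{for }\xi\in W.\tag{14}$$

We have $h\in W$, and $f\ge L$ together with (12) gives $Q(h)\le0$. Hence, $Q(h)=0$ and $Ah=0$. Condition (3b) now says that $D_v(Az+B(h))>0$ for all $z$. In particular, $B(h)$ is not in the range of $A$.

Put

$$\delta:=\operatorname{dist}(F(x),\mathbb R_+u),\qquad\eta:=N(F(x)).$$

As $\delta$ is at least the distance of $F(x)$ from the range of $A$, we have eventually

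$$ct^2\le\delta\le C\eta\le Ct.\tag{15}$$

Let $\xi$ be the orthogonal projection of $x$ onto $W$. Then

$$|x-\xi|\le C\operatorname{dist}(Ax,\mathbb Ru)\le C(\delta+t^2)\le C\delta.$$

This also gives $\eta\le C(|A\xi|+\delta)$. By (14) and $\delta^2\le Ct\delta$,

$$Q(x)\ge Q(\xi)-Ct\delta\ge c\eta^2-Ct\delta.$$

Set $\kappa:=1+\alpha/2\le3/2$. By (15), both $t\delta$ and $t^{2+\alpha}$ are $O(\delta^\kappa)$. Hence, (12) yields

$$\eta^2+D_v(F(x))\le C\delta^\kappa.$$

The vectors $y:=F(x)/\eta$ satisfy $N(y)=1$ and

$$D_v(y)\le C\delta^\kappa/\eta\le C\delta^{\kappa-1}\to0.$$

Therefore $y\to u$. Moreover, $|y-u|\ge\delta/\eta>0$, so that

$$D_v(y)/|y-u|^r\le C\delta^{\kappa-r}\eta^{r-1}\le C\delta^{\kappa(r+1)/2-r}=C.$$

Thus, $N$ is flat of order $r$ at $u$, contrary to the hypothesis. $\square$

For (6), the multiplier need not be unique, and (14) is no longer available. We use instead that the critical directions form a polyhedral cone.

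**Theorem 2.2.** Suppose that $N$ is round and quadratically convex. Let $f$ be of type (6), with $C^{2,1}$-data and $F_k(\bar x)=0$ for all $k$. If $\bar x$ passes the test, then

$$[f(x)-f(\bar x)]/|x-\bar x|^3\to+\infty,\quad\text{as }x\to\bar x.$$

In particular, $\bar x$ is a strict local minimizer.

**Proof.** Take $\bar x=0$ and $f(0)=0$. Since the $q_i$ are nondecreasing, $f_*$ is a maximum of finitely many $C^{2,1}$-functions $g_j$, $j\in J$. We discard those with $g_j(0)<0$ and write

$$g_j(x)=a_j\cdot x+Q_j(x)+O(|x|^3),\qquad F_k(x)=A_kx+B_k(x)+O(|x|^3).$$

*Step 1: Multipliers.* Let $\Pi$ be the compact convex set of all $\pi=(\mu,(v_k))$, where $\mu$ is a probability vector on $J$ and each $v_k$ lies in the dual unit ball. Put

$$L_\pi:=\sum_j\mu_jg_j+\sum_kv_k\cdot F_k,$$

and let $Q_\pi$ be the quadratic term of $L_\pi$ at the origin. Then

$$f=L_\pi+\sum_j\mu_j(f_*-g_j)+\sum_kD_{v_k}(F_k),\tag{16}$$

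and all terms after $L_\pi$ are nonnegative. By (8),

$$f'(0;\xi)=\max_{\pi\in\Pi}\nabla L_\pi(0)\cdot\xi,\qquad f''(0;\xi,z)=\max_{\pi\in\Pi(\xi)}[\nabla L_\pi(0)\cdot z+Q_\pi(\xi)],$$

where $\Pi(\xi)$ is the set on which the first maximum is attained. Define

$$\Lambda:=\{\pi\in\Pi\mid\nabla L_\pi(0)=0\},\qquad\Gamma:=\{\xi\mid f'(0;\xi)=0\}.$$

By (3a), $\Lambda$ is nonempty. Since $\Pi(\xi)$ is compact and convex, the minimax theorem permits interchanging $\inf_z$ with the second maximum. Hence, (3b) implies:

$$\text{for each }\xi\in\Gamma,\text{ there is }\pi\in\Lambda\text{ with }Q_\pi(\xi)\ge0.\tag{17}$$

Let $K_0$ consist of those $k$ for which some $\pi\in\Lambda$ has $v_k$ in the interior of the dual ball. By averaging, a single $\pi^0\in\Lambda$ has this property for all $k\in K_0$.

For $k\in K_1:=K\setminus K_0$, the components $v_k$ of the elements of $\Lambda$ form a convex subset of the dual unit sphere. They therefore all coincide, say $v_k=\nabla N(u_k)$ with $N(u_k)=1$.

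Put $R_k:=\{0\}$ for $k\in K_0$, and $R_k:=\mathbb R_+u_k$ for $k\in K_1$. Differentiating (16) with $\pi=\pi^0$, we see that $\Gamma$ is the polyhedral cone defined by

$$(a_l-a_j)\cdot\xi\le0\quad(l,j\in J,\ \mu_j^0>0),\qquad A_k\xi\in R_k\quad(k\in K).\tag{18}$$

*Step 2: An estimate of order three.* Suppose that a sequence $x\to0$ satisfies (12) with $\alpha=1$. Put

$$S:=\sum_{k\in K_1}D_{v_k}(F_k(x)).$$

This quantity is the same for all multipliers in $\Lambda$. As $L_{\pi^0}(x)=O(t^2)$, each nonnegative term in (16), with $\pi=\pi^0$, is $O(t^2)$. Therefore $S=O(t^2)$, and $F_k(x)=O(t^2)$ for $k\in K_0$. Also, $x$ violates the inequalities in (18) by at most $O(t^2)$. For $k\in K_1$, (11) gives

$$\operatorname{dist}(F_k(x),R_k)^2\le C|F_k(x)|\,S\le CtS.\tag{19}$$

By Hoffman's theorem (Ref. 11), the distance to the solution set of a consistent finite linear system is at most a constant times the largest violation. Hence, the projection $\xi$ of $x$ onto $\Gamma$ satisfies

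$$|x-\xi|\le C\big(t^2+\sqrt{tS}\big)=o(t).$$

In particular, $h\in\Gamma$. Choose $\pi$ for this $\xi$ according to (17). Since $\Lambda$ is bounded and $|\xi|\le t$,

$$Mt^3\ge f(x)\ge L_\pi(x)+S\ge S-Ct|x-\xi|-Ct^3\ge S-Ct^{3/2}\sqrt S-Ct^3.$$

It follows that $S=O(t^3)$.

*Step 3: Construction of $z$.* Put $z_x:=(x-th)/t^2$ and $w_k(z):=A_kz+B_k(h)$. The vectors $z_x$ may be unbounded, but we still have

$$g_j(x)=t\,a_j\cdot h+t^2[a_j\cdot z_x+Q_j(h)]+o(t^2),$$

$$F_k(x)=tA_kh+t^2w_k(z_x)+o(t^2).$$

For $k\in K_0$, we have $A_kh=0$, and $w_k(z_x)$ is bounded. We pass to a subsequence on which $w_k(z_x)\to b_k$ for these $k$.

Let $K_2$ be the set of $k\in K_1$ with $A_kh=0$. For such $k$, we have $F_k(x)=o(t)$. The first inequality in (19) and $S=O(t^3)$ give $\operatorname{dist}(F_k(x),R_k)=o(t^2)$. Thus, $\operatorname{dist}(w_k(z_x),R_k)\to0$.

Finally, let $J(h)$ be the set of $j$ maximizing $a_j\cdot h$. For $j\in J(h)$, we expand the right-hand side of

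$$Mt^3\ge g_j(x)+\sum_{k\in K_0}N(F_k(x))+\sum_{k\in K_1}v_k\cdot F_k(x).$$

The coefficient of $t$ is $f'(0;h)=0$, because $A_kh\in R_k$. Altogether, the vectors $z_x$ satisfy the following linear system in $z$, up to errors tending to zero:

$$w_k(z)=b_k\quad(k\in K_0),\qquad w_k(z)\in R_k\quad(k\in K_2),\tag{20a}$$

$$a_j\cdot z+Q_j(h)+\sum_{k\in K_0}N(b_k)+\sum_{k\in K_1}v_k\cdot w_k(z)\le0\quad(j\in J(h)).\tag{20b}$$

The right-hand sides for which a finite linear system is solvable form a closed set. Hence, (20) has an exact solution $z$.

For this $z$, the derivative $N'(A_kh;w_k(z))$ equals $N(b_k)$ if $k\in K_0$. It equals $v_k\cdot w_k(z)$ if $k\in K_1$. Indeed, for $k\in K_2$ this follows from $w_k(z)\in R_k$, and otherwise from $\nabla N(A_kh)=v_k$. By (8), the largest left-hand side in (20b) is therefore $f''(0;h,z)$. This contradicts (3b). $\square$

## 3. Counterexamples

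All examples in this section pass the test for the same reason.

**Lemma 3.1.** Write $x=(a,\tilde x)$, with $a\in\mathbb R$, and let

$$f(x)=G(a^2,\tilde x)+P(x)-\rho(a).$$

Suppose that $G$ is finite, nonnegative, and sublinear, with $G(1,\tilde x)>0$ for all $\tilde x$. Suppose that $P$ is continuous, nonnegative, positively homogeneous of degree two, and zero exactly where $\tilde x=0$. If $\rho(0)=0$ and $\rho(a)=o(a^2)$, then the origin passes the test.

**Proof.** By (8) and the assumptions on $P$ and $\rho$, the limits (1) and (2) exist, and $f'(0;h)=G(0,\tilde h)\ge0$. If $f'(0;h)=0$, then $G\ge0$ gives $f''(0;h,z)\ge P(h)$. This is positive unless $\tilde h=0$. For $h=(h_a,0)\ne0$, we get $f''(0;h,z)=G(h_a^2,\tilde z)>0$. $\square$

The first two examples come from one family. Let $v$ lie in the dual unit ball, and let $u,w\in\mathbb R^m$ and a subspace $E\subset\mathbb R^m$ satisfy

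$$D_v(\tau u+w+e)>0,\quad\text{for all }\tau\in\mathbb R,\ e\in E.\tag{21}$$

For an integer $k\ge0$, define on $X=\mathbb R\times\mathbb R^{k+1}\times E$

$$f(a,y_0,\dots,y_k,e):=D_v(y_0u+a^2w+e)+\sum_{j=0}^{k-1}|ay_{j+1}-y_j^2|+y_k^2+|e|^2-\rho(a).\tag{22}$$

This function is of type (6), and of type (5) if $k=0$. The terms between $D_v$ and $\rho$ vanish simultaneously exactly when $e=0$ and $y_k=\dots=y_0=0$. Hence, the origin passes the test for every $\rho$ as in Lemma 3.1.

Given $0<a\le s\le1$ and $e'\in E$ with $|e'|\le s$, take

$$y_j=a(a/s)^{2^j},\qquad e=y_0e'.$$

These points tend to the origin as $a\to0$, and the sum in (22) vanishes at them. With $\ell:=2^{k+1}$, they satisfy

$$f\le a^2\big[s^{-1}D_v(u+sw+e')+(a/s)^\ell+a^2\big]-\rho(a).\tag{23}$$

**Example 3.1.** Let $N$ be any nonpolyhedral norm. A norm on $\mathbb R^m$ is polyhedral if its restrictions to all two-dimensional subspaces are polyhedral (Klee, Ref. 9). So $N$ is nonpolyhedral on some plane.

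This plane contains $u$ and $w$, with $N(u)=1$, such that $s\mapsto N(u+sw)$ is affine on no interval $[0,\varepsilon]$. Otherwise, $N$ would be linear on a sector on either side of every ray, and finitely many of these sectors would cover the plane.

Choose $v\in\partial N(u)$ with $v\cdot w=N'(u;w)$. Then $D_v(u)=0$, and the convex function $d(s):=D_v(u+sw)$ satisfies

$$d(s)>0\ \text{ for }s>0,\qquad d(s)=o(s)\ \text{ as }s\to0^+.\tag{24}$$

By sublinearity, $D_v(\tau u+w)$ is nonincreasing in $\tau$. For $\tau>0$, it equals $\tau d(1/\tau)>0$. Hence, (21) holds with $E=\{0\}$.

Take $k=0$ and $s=\sqrt a$. The bracket in (23) is at most

$$\omega(a):=d(\sqrt a)/\sqrt a+2a.$$

With $\omega(0):=0$, this function is continuous and increasing. Define $\rho\in C^2$ by

$$\rho(0)=\rho'(0)=0,\qquad\rho''(a)=16\,\omega(2|a|).$$

For $a>0$,

$$\rho(a)\ge16\,\omega(a)\int_{a/2}^a(a-\tau)\,d\tau=2a^2\omega(a).$$

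Thus, $f\le-a^2\omega(a)<0$ at the chosen points. The test fails for type (5), with $C^2$-data and two variables.

**Example 3.2.** Let $N$ be round and flat of order $r>1$ at $u$, and put $v=\nabla N(u)$. Take a sequence $y_\nu\to u$ along which the quotient in (10) is bounded. Since $v\cdot y_\nu=1-D_v(y_\nu)$, the vectors

$$w_\nu:=y_\nu/(v\cdot y_\nu)-u$$

lie in $v^\perp$ and satisfy $|w_\nu|/|y_\nu-u|\to1$. We may assume that $w_\nu/|w_\nu|\to w$.

Let $E$ be the orthogonal complement of $w$ in $v^\perp$. No vector $\tau u+w+e$ lies on $\mathbb R_+u$, so (21) holds. For large $\nu$, we can write $w_\nu=s_\nu w+e_\nu$, where

$$0<s_\nu\to0,\qquad e_\nu\in E,\qquad|e_\nu|\le s_\nu,\qquad D_v(u+w_\nu)\le Ms_\nu^r.$$

In (23), take $s=s_\nu$, $e'=e_\nu$, and $a=s^{1+(r-1)/\ell}$. Then

$$s^{r-1}=(a/s)^\ell=a^\beta,\qquad\beta:=\frac{\ell(r-1)}{\ell+r-1}.$$

If $0<\alpha\le1$ and $\alpha\le\beta$, choose $\rho(a)=(M+3)\,a|a|^{1+\alpha}$. This gives $f\le-a^{2+\alpha}<0$. Hence, the test fails with $C^{2,\alpha}$-data in the following cases:

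(i) for type (5), if $r\ge(2+\alpha)/(2-\alpha)$, by taking $k=0$;

(ii) for type (6), if $r>1+\alpha$, by taking $k$ large.

For $\alpha=1$, the data are polynomials of degree at most three.

Under a maximum, several norm terms can be coupled so that their orders of flatness multiply.

**Example 3.3.** Let $N$ be any norm for which there are $u$, $v\in\partial N(u)$, and $w$ satisfying $N(u)=1$, (24), and

$$d(s)=O(s^r),\quad\text{for some }r>1.\tag{25}$$

Choose $k$ with $r^k\ge4$. In the variables $a,y,b_1,\dots,b_{k-1}$, with $b_0:=a^2$ and $b_k:=0$, put

$$f:=\max_{1\le j\le k}\big[D_v(yu+b_{j-1}w)-b_j\big]+y^2+\sum_{j=1}^{k-1}b_j^2-a^3.$$

This is of type (7), with polynomial data of degree at most three.

The maximum is nonnegative, since its last entry is. It is positive whenever $b_0>0$. Indeed, (21) holds with $E=\{0\}$, as in Example 3.1. If all entries were nonpositive, it would give successively $b_1>0,\dots,b_k>0$, whereas $b_k=0$. By Lemma 3.1, the origin passes the test.

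For small $a>0$, take

$$y=a^{8/5},\qquad s_0=a^{2/5},\qquad s_j=d(s_{j-1}),\qquad b_j=ys_j\quad(j<k).$$

Then $0<b_j\le a^2$ for $j<k$. All entries of the maximum vanish except the last, which is

$$ys_k=O\big(a^{8/5+2r^k/5}\big)=O(a^{16/5}).$$

Hence, $f=O(a^{16/5})-a^3<0$, and the origin is not a local minimizer. For the Euclidean norm, a maximum of two terms is enough.

The same effect occurs for the largest eigenvalue of a single symmetric matrix.

**Example 3.4.** On $X=\mathbb R^3$, let

$$f(a,y,b):=\lambda_{\max}(H)+y^2+b^2-a^3,\qquad H:=\begin{pmatrix}0&b&0\\ b&-y&a^2\\ 0&a^2&-b\end{pmatrix}.$$

The zero diagonal entry gives $\lambda_{\max}(H)\ge0$. If $H$ is negative semidefinite, then $b=0$, and consequently $a=0$. Hence, Lemma 3.1 applies.

Now take $a=s^5$, $y=s^8$, $b=2s^{12}$, and $\gamma=8s^{16}$, with $s>0$. Then $y=b^2/\gamma+a^4/b$. Forming the Schur complement of the first and third diagonal entries shows that $\gamma I-H$ is positive semidefinite. Therefore,

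$$f\le9s^{16}+4s^{24}-s^{15}<0,\quad\text{for small }s.$$

The matrix order three is minimal for smooth data. For order two, $\lambda_{\max}$ is a linear function plus the Euclidean norm of a linear map, and Theorem 4.3(a) below applies.

## 4. Exact Range of the Test

Recall that a norm is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities. A positive semialgebraic function on $(0,\varepsilon)$ is asymptotic to $cs^r$ as $s\to0^+$, for some $c>0$ and rational $r$, by Puiseux's theorem.

**Theorem 4.1.** Let $N$ be a norm on $\mathbb R^m$.

(a) The test is valid for type (5) with $C^2$-data if and only if $N$ is polyhedral.

(b) If $N$ is semialgebraic, the test is valid for type (7) with polynomial data if and only if $N$ is polyhedral.

**Proof.** For polyhedral $N$, the functions (5)–(7) are of type (4), so the theorem of Ben-Tal and Zowe applies. For nonpolyhedral $N$, Example 3.1 completes (a). If $N$ is also semialgebraic, so is the function $d$ in (24). Then (25) holds, and Example 3.3 completes (b). $\square$

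**Theorem 4.2.** Let $N$ be a round norm on $\mathbb R^m$, $m\ge2$, and consider $C^{2,\alpha}$-data, $0<\alpha\le1$.

(a) The test is valid at zeros for type (5) if and only if $N$ is nowhere flat of order $(2+\alpha)/(2-\alpha)$. In particular, it always fails for $\alpha\le2/3$.

(b) If $N$ is semialgebraic, the test is valid at zeros for type (6) if and only if $\alpha=1$ and $N$ is quadratically convex.

**Proof.** We first show that $N$ is flat of order two somewhere. For independent $u_0$ and $w$, the convex function $s\mapsto N(u_0+sw)$ has a second-order expansion at almost every $s$. Normalizing a corresponding point gives $u$ with

$$D_{\nabla N(u)}(u+sw)=O(s^2).$$

The unit vector in the direction of $u+sw$ has distance at least $c|s|$ from $u$, for small $s$. Hence, $\theta_2(u)<\infty$.

Part (a) now follows from Theorem 2.1 and Example 3.2(i), since flatness of order two implies flatness of every smaller order.

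In (b), sufficiency is Theorem 2.2. If $\alpha<1$, Example 3.2(ii) applies with $r=2$. If $\theta_2(u)=0$ for some $u$, consider

$$\psi(s):=\min\{D_{\nabla N(u)}(y)\mid N(y)=1,\ |y-u|=s\}.$$

For small $s>0$, this function is positive and semialgebraic. It is therefore asymptotic to $cs^r$, and $\theta_2(u)=0$ forces $r>2$. So $N$ is flat of order $r>2$ at $u$, and Example 3.2(ii) applies again. $\square$

For the $l_p$-norms, the restriction to zeros can be dropped.

**Theorem 4.3.** Let $N$ be the $l_p$-norm on $\mathbb R^m$, with $m\ge2$ and $1<p<\infty$. Put $r=\max\{2,p\}$, and consider $C^{2,\alpha}$-data, $0\le\alpha\le1$.

(a) The test is valid for type (5) if and only if $\alpha>2(r-1)/(r+1)$.

(b) It is valid for type (6) if and only if $\alpha=1$ and $p\le2$.

(c) It is not valid for type (7).

Whenever the test fails for $\alpha=1$, it fails with polynomial data of degree at most three.

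**Proof.** The norm is round. By uniform convexity of $l_p$ (Hanner, Ref. 12),

$$N\big(\tfrac12(u+y)\big)\le1-c|y-u|^r,\quad\text{whenever }N(u)=N(y)=1.$$

For $v=\nabla N(u)$, this gives

$$D_v(y)=2\big[1-v\cdot\tfrac12(u+y)\big]\ge2c|y-u|^r.$$

Hence, $N$ is nowhere flat of any order above $r$, and it is quadratically convex if $p\le2$.

On the other hand, for the coordinate vectors $u=v=e_1$ and $w=e_2$,

$$0<d(s)=(1+s^p)^{1/p}-1\le s^p/p,\quad\text{for }s>0.$$

So $N$ is flat of order $p$ at $e_1$. It is also flat of order two somewhere, as shown above, and hence flat of order $r$ somewhere. All the negative assertions now follow from Examples 3.1–3.3. Theorems 2.1 and 2.2 give the positive assertions at zeros.

It remains to consider a point $\bar x$ that passes the test and at which some norm term is nonzero. If $p\ge2$, a function of type (5) is then $C^2$ near $\bar x$, and the classical sufficient condition applies. If $p=2$, the nonzero norm terms in (6) are $C^{2,1}$ near $\bar x$ and can be included in $f_*$.

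Let $p<2$. In each norm term that is nonzero at $\bar x$, replace by zero the components that vanish at $\bar x$. Call these components $\varphi_1,\dots,\varphi_l$, and call the resulting function $\hat f$. The modified terms are $C^{2,\alpha}$ near $\bar x$. Hence, the limits (1) and (2) exist for $\hat f$, and $\hat f$ is covered by the cases already treated. Near $\bar x$,

$$c\sum_i|\varphi_i|^p\le f-\hat f\le C\sum_i|\varphi_i|^p.$$

As $p>1$, the first directional derivatives of $f$ and $\hat f$ agree. If $\nabla\varphi_i(\bar x)\cdot h\ne0$ for some $i$ and $h$, then $p<2$ would give $f''(\bar x;h,0)=+\infty$, which the definition of the test excludes. Therefore,

$$0\le f(x)-\hat f(x)=O(|x-\bar x|^{2p})=o(|x-\bar x|^2).$$

Thus, $\bar x$ passes the test for $\hat f$ as well. It is a strict local minimizer of $\hat f$, and hence of $f$. $\square$

Together with the polyhedral case $p=1$, this proves the table of Section 1. For type (5) with $\alpha>0$, we leave open the characterization among norms that are neither round nor polyhedral.
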